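# A Sharp Parameter Threshold and the Critical Exponent 8/3 for a Modified PRP Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how slowly the modified PRP method of Zhang, Zheng and Zhang can converge under the Wolfe line search. The answer changes abruptly when the ratio $\rho=\mu_1/\mu_3$ of two of its parameters crosses $1/2$. For functions that are bounded below and have a Lipschitz gradient, the worst-case number of iterations needed to reach $\|g_k\|\le\epsilon$ behaves as follows: (1) at $\rho=1/2$ it is $\Theta(\epsilon^{-8/3})$, and it becomes $\Theta(\epsilon^{-4(2+\nu)/(3+3\nu)})$ if the Hessian is also $\nu$-Hölder continuous, $0<\nu\le1$; (2) for $\rho<1/2$ it is $\Theta(\epsilon^{-2})$, with a coefficient of exact order $(1-2\rho)^{-1/4}$ near the threshold; (3) for $\rho>1/2$ the method can fail to converge, while a fixed bound on the diameter of the level set gives $\Theta(\epsilon^{-3})$. The lower bounds hold in a dimension independent of $\epsilon$, with every step ending at the first local minimizer along the search ray.

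**Keywords:** conjugate gradient method; Wolfe line search; worst-case complexity; lower bound

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth, possibly nonconvex, and has gradient $g$. Writing $f_k=f(x_k)$ and $g_k=g(x_k)$, a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$

The Fletcher-Reeves (FR) and Polak-Ribière-Polyak (PRP) choices are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{1.3}$$

We require the step-size $\alpha_k>0$ to satisfy the Wolfe conditions

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1.\tag{1.4}$$

Powell [2] showed that PRP can fail with exact line searches. Al-Baali [3] proved convergence of FR under the strong Wolfe conditions with $\sigma<1/2$. Gilbert and Nocedal [4] proved convergence on bounded level sets for nonnegative $\beta_k$ with sufficient descent and their Property (\*). Zhang, Zheng and Zhang [1] applied this theory to the MPRP formula

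$$\beta_k^{MPRP}=\frac{\mu_1\Big(\|g_k\|^2-\dfrac{|g_k^Tg_{k-1}|}{\|g_{k-1}\|^2}\,g_k^Tg_{k-1}\Big)}{\mu_2|g_k^Td_{k-1}|+\mu_3\|g_{k-1}\|^2},\qquad \mu_1,\mu_3>0,\quad\mu_2>2\mu_1.\tag{1.5}$$

(Display (1.11) is garbled in our copy of [1]; (1.5) is the reading that fits (1.12), (2.1) and (3.5) there.) They proved $\liminf\|g_k\|=0$ for all admissible parameters when the level set is bounded and the gradient is Lipschitz. Their theorem gives no rate.

For comparison, steepest descent needs $O(\epsilon^{-2})$ iterations to reach $\|g_k\|\le\epsilon$, and the exponent is sharp [5]. Bounds of this order are known for conjugate gradient methods with restart tests [6,7]. Worst-case rates of FR and PRP on strongly convex functions are studied in [8]. We know of no published complexity bound for (1.5).

We show that the parameters, which play no role in the conclusion of [1], decide how far it can be improved. The threshold is $\mu_1/\mu_3=1/2$, and our main result is the exact complexity at this value. There $0\le\beta_k^{MPRP}\le\beta_k^{FR}$, and an FR-type estimate would let $\|d_k\|/\|g_k\|^2$ grow like $k^{1/2}$ while the gradients stay away from zero. The numerator of (1.5) cancels the leading term of this growth, and the $\mu_2$ term preserves the cancellation under inexact searches. The true growth is $k^{1/4}$, which leads to the exponent $8/3$.

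Section 2 fixes the algorithm and the assumptions. Section 3 proves the upper bounds. Section 4 constructs the examples and collects the exponents in a table.

## 2. Preliminaries and Algorithm

Put

$$\rho=\mu_1/\mu_3,\qquad\theta=1-2\rho,\qquad\kappa=2\mu_1/\mu_2<1.$$

As long as the gradients are nonzero, let

$$G_k=\|g_k\|,\quad s_k=x_{k+1}-x_k,\quad v_k=\frac{d_k}{G_k^2},\quad V_k=\|v_k\|,\quad u_k=\frac{v_k}{V_k},\quad c_k=\frac{g_k^Tg_{k+1}}{G_kG_{k+1}}.$$

The scaling $v_k$ is the usual one in the analysis of FR. It turns (1.2) and (1.5) into

$$v_{k+1}=-\frac{g_{k+1}}{G_{k+1}^2}+\phi_kv_k,\qquad \phi_k=\frac{\rho(1-c_k|c_k|)}{1+(\mu_2/\mu_3)|g_{k+1}^Tv_k|}\in[0,2\rho].\tag{2.1}$$

We need a two-sided form of the descent property in [1, Theorem 2.1].

**Lemma 2.1** For any step-sizes, $1-\kappa\le-g_k^Tv_k\le1+\kappa$.

**Proof** We have $-g_1^Tv_1=1$. By (2.1), $|1+g_{k+1}^Tv_{k+1}|=\phi_k|g_{k+1}^Tv_k|\le\kappa$. ∎

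**Algorithm 2.2** (MPRP [1])

- **Step 1:** Choose $x_1$ and $\epsilon>0$, and let $k=1$.
- **Step 2:** Stop if $G_k\le\epsilon$. Otherwise form $d_k$ from (1.2) and (1.5).
- **Step 3:** Choose any $\alpha_k$ satisfying (1.4), form $x_{k+1}$, increase $k$ by one and return to Step 2.

**Assumption 2.3** The numbers $\nu\in[0,1]$ and $L,\Delta,D>0$ are fixed.

(i) $f(x_1)-\inf f\le\Delta$, and $g$ is $L$-Lipschitz on $\mathbb R^n$. If $\nu>0$, then also $f\in C^2$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|^\nu$ on $\mathbb R^n$.

(ii) The level set $\{x:f(x)\le f(x_1)\}$ has diameter at most $D$.

Let $K(\epsilon)$ be the supremum of the $N$ for which $G_1,\dots,G_N>\epsilon$, taken over all dimensions, all problems satisfying (i), and all runs of Algorithm 2.2. Define $K_D(\epsilon)\le K(\epsilon)$ in the same way under (i) and (ii). For $0<\epsilon\le1$ put

$$r=2+\nu,\qquad h=\epsilon^{1/(1+\nu)},\qquad A=\frac1{\epsilon h}=h^{-r},\qquad B=A\min\{A^{1/3},\theta^{-1/4}\}.\tag{2.2}$$

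The number $B$ is used only for $\rho\le1/2$, and $B=A^{4/3}$ when $\theta=0$.

Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on $\nu,L,\Delta,D,\delta,\sigma,\kappa,\rho$, but not on $\epsilon$ or the iteration index. With the other quantities fixed, the same constants work for all $\rho\in[1/4,1/2]$.

## 3. Convergence analysis

In this section Assumption 2.3(i) holds, $0<\epsilon\le1$, and $G_k>\epsilon$ for $k\le N$. Define

$$W_k=\max\{1,\epsilon V_k\},$$

so that $W_1=1$. The first lemma records estimates familiar from [4].

**Lemma 3.1** For $k<N$,

$$W_{k+1}\le1+\phi_kW_k\le(1+2\rho)W_k,\qquad\|u_{k+1}-u_k\|\le2/W_{k+1},\tag{3.1}$$

$$f_k-f_{k+1}\gtrsim\epsilon\|s_k\|/W_k\gtrsim\epsilon^2/W_k^2.\tag{3.2}$$

**Proof** The first estimate follows from (2.1). For nonzero $a,b$ we have $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Taking $a=v_{k+1}$ and $b=\phi_kv_k$ gives

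$$\|u_{k+1}-u_k\|\le\min\{2,\,2/(G_{k+1}V_{k+1})\}\le2/W_{k+1}.$$

This also holds if $\phi_k=0$, since then $G_{k+1}V_{k+1}=1$.

By (1.4) and Lemma 2.1,

$$f_k-f_{k+1}\ge\frac{\delta(1-\kappa)\|s_k\|}{V_k},\qquad L\|s_k\|\ge(g_{k+1}-g_k)^Tu_k\ge\frac{(1-\sigma)(1-\kappa)}{V_k}.$$

Since $1/V_k\ge\epsilon/W_k$, these give (3.2). ∎

The next lemma contains the cancellation described in the introduction. It uses no line search condition.

**Lemma 3.2** If $\rho\le1/2$, then $W_k\le C\min\{k,1/\theta\}^{1/4}$ for $k\le N$, where $C$ is an absolute constant.

**Proof** For $\rho\le1/4$, (3.1) gives $W_k\le2$. So let $\rho>1/4$, which implies $\mu_2/\mu_3>1/2$. Define $\psi_k\in(0,\pi/2]$ and $Y_k$ by

$$\sin\psi_k=-g_k^Tu_k/G_k,\qquad Y_k=(\epsilon V_k\cos\psi_k)^2.$$

Then $Y_1=0$. Lemma 2.1 gives $\sin\psi_k\le2/(\epsilon V_k)$, and hence $W_k^2\le Y_k+4$.

The component of $v_k$ orthogonal to $g_k$ has length $V_k\cos\psi_k$. Projecting (2.1) onto $g_{k+1}^\perp$ therefore gives

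$$Y_{k+1}\le\phi_k^2\epsilon^2V_k^2.\tag{3.3}$$

Since $\phi_k\le1$, it follows that $Y_{k+1}\le20$ whenever $Y_k\le16$.

Suppose that $Y_k>16$, and put $t=|g_{k+1}^Tv_k|$. Then $\epsilon V_k>4$, so $|g_{k+1}^Tu_k|/G_{k+1}\le t/4$. Splitting $g_k$ and $g_{k+1}$ into components parallel and orthogonal to $u_k$ yields $|c_k|\le\cos\psi_k+t/4$. Since $|c_k|+\cos\psi_k\le2$, we get $c_k^2\le\cos^2\psi_k+t/2$. Thus

$$\phi_k\le\rho\,\frac{1+\cos^2\psi_k+t/2}{1+t/2}\le\rho(1+\cos^2\psi_k).$$

Insert this in (3.3) and use $(1+\cos^2\psi)^2=4\cos^2\psi+\sin^4\psi$:

$$Y_{k+1}\le(2\rho)^2\Big(Y_k+\tfrac14\epsilon^2V_k^2\sin^4\psi_k\Big)\le(2\rho)^2\Big(Y_k+\frac4{Y_k}\Big).$$

In both cases $Y_{k+1}^2\le\max\{400,(1-\theta)(Y_k^2+9)\}$. By induction, $Y_k^2\le400+9\min\{k,1/\theta\}$, which proves the lemma. ∎

We next give a quantitative substitute for Property (\*) that can exploit smoothness of the Hessian. Put

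$$\bar\rho=\max\{\rho,1\},\qquad p=\lceil16\sqrt{\bar\rho}\,\rceil,\qquad\Lambda=(1+2\bar\rho)^p.$$

**Lemma 3.3** There is a constant $\eta>0$ such that, whenever $k+p\le N$, at least one of the following holds:

$$\text{(a) }W_{k+p}\le W_k/2;\qquad\text{(b) }f_k-f_{k+p}\ge\eta\epsilon^2;\qquad\text{(c) }\sum_{j=k}^{k+p-1}\|s_j\|\ge\eta h.$$

**Proof** Suppose that all three fail. We obtain a contradiction for small $\eta$; the implied constants below do not depend on $\eta$.

By (3.1) and the failure of (a), $W_k/(2\Lambda)\le W_j\le\Lambda W_k$ for $k\le j\le k+p$. Put $t_j=\sum_{i=k}^{j-1}\|s_i\|$. By (3.2) and the failure of (b), $t_{k+p}/W_k\lesssim\eta\epsilon$, and for small $\eta$ also $W_j\ge16$ for $k\le j<k+p$. The bound on the change of direction in (3.1) now gives

$$\|x_j-x_k-t_ju_k\|\lesssim t_j/W_k\lesssim\eta\epsilon.$$

Let $H=\nabla^2f(x_k)$ if $\nu>0$, and $H=0$ if $\nu=0$. Since (c) fails,

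$$\|g_j-g_k-H(x_j-x_k)\|\le L(\eta h)^{1+\nu}\le L\eta\epsilon.$$

As $\|H\|\le L$, the vector $g_j$ lies within $O(\eta\epsilon)$ of $\hat g_j=g_k+t_jHu_k$. Because $G_j>\epsilon$, the vector $\hat g_j$ is nonzero and makes an angle $O(\eta)$ with $g_j$.

The points $\hat g_j$ lie in order on a line, so the angles between consecutive ones sum to at most $\pi$. Hence, for small $\eta$, the angles $\vartheta_j=\arccos c_j$, $k\le j<k+p$, sum to at most $4$. Since $1-\cos\vartheta\,|\cos\vartheta|\le\vartheta^2$ on $[0,\pi]$,

$$W_{j+1}/W_j\le\tfrac1{16}+\rho\vartheta_j^2\le\big(\tfrac14+\sqrt\rho\,\vartheta_j\big)^2.$$

The arithmetic-geometric mean inequality gives $W_{k+p}/W_k\le(\frac14+4\sqrt\rho/p)^{2p}\le4^{-p}$. So (a) holds, a contradiction. ∎

**Theorem 3.4** Let $0\le\nu\le1$ and $0<\epsilon\le1$.

(1) If $\rho\le1/2$, then $K(\epsilon)\lesssim\epsilon^{-2}+B$. In particular, $\liminf\|g_k\|=0$ holds under Assumption 2.3(i) alone.

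(2) For every $\rho>0$, $K_D(\epsilon)\lesssim\epsilon^{-3}$.

**Proof** Put $I=\lfloor(N-1)/p\rfloor$ and $w_i=W_{1+ip}$; we may assume $I\ge1$. For $0\le i<I$, label the block of $p$ steps starting at index $1+ip$ by the first alternative of Lemma 3.3 that holds. Let $n_a,n_b,n_c$ count the three types.

Since $1\le w_I\le2^{-n_a}\Lambda^{n_b+n_c}$, we have $n_a\lesssim n_b+n_c$. Also $n_b\lesssim\epsilon^{-2}$. Therefore

$$N\lesssim\epsilon^{-2}+n_c.\tag{3.4}$$

By (3.1) and (3.2), a block $i$ of type (c) decreases $f$ by at least a constant times $\epsilon h/w_i$.

(1) Lemma 3.2 and (3.4) give $N\lesssim\epsilon^{-2}+A\min\{N,1/\theta\}^{1/4}$. Solving for $N$ proves the claim.

(2) We may take $\nu=0$, so that $h=\epsilon$. Blocks of types (b) and (c) then decrease $f$ by $\gtrsim\epsilon^2/w_i$, so the sum of $1/w_i$ over them is $O(\epsilon^{-2})$.

The difference $1/w_{i+1}-1/w_i$ is at least $1/w_i$ for type (a), and at least $-1/w_i$ otherwise. These differences sum to $1/w_I-1\le0$. Hence $\sum_{i=0}^I1/w_i\lesssim\epsilon^{-2}$.

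Let $M=1+Ip$. In block $i$ we have $W_j\ge w_{i+1}/\Lambda$, so (3.1) gives $\sum_{j=2}^M\|u_j-u_{j-1}\|\lesssim\epsilon^{-2}$. By summation by parts and Assumption 2.3(ii),

$$\sum_{j<M}\|s_j\|=u_{M-1}^T(x_M-x_1)-\sum_{j=2}^{M-1}(u_j-u_{j-1})^T(x_j-x_1)\lesssim\epsilon^{-2}.$$

Each block of type (c) has length at least $\eta\epsilon$. Thus $n_c\lesssim\epsilon^{-3}$, and (3.4) finishes the proof. ∎

## 4. Worst-case examples

As in [2,5], we prescribe the iterates first and build the function afterwards. To fit a long run into a bounded set, we borrow Whitney's idea [10] of a function that varies along a fractal arc of critical points. We use two published theorems, for $2\le r\le3$.

**(A)** (Assouad's embedding theorem [11], applied to the real line.) There are $n_0=n_0(r)$ and $\Gamma:\mathbb R\to\mathbb R^{n_0}$ with $\Gamma(0)=0$ and $\|\Gamma(t)-\Gamma(t')\|\asymp|t-t'|^{1/r}$.

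**(W)** (Whitney's extension theorem [12, Chapter VI, Theorem 4], with zero derivative data.) Let $E\subset\mathbb R^n$ be closed, and let $\Phi:E\to\mathbb R$ satisfy $|\Phi|\le M$ and $|\Phi(x)-\Phi(y)|\le M\|x-y\|^r$. Then $\Phi$ extends to $\mathbb R^n$ so that $\nabla\Phi=0$ on $E$, and both $|\Phi|$ and the Lipschitz constant of $\nabla\Phi$ are at most $C(n,r)M$. If $r>2$, then also $\nabla^2\Phi$ vanishes on $E$ and is $(r-2)$-Hölder with constant $C(n,r)M$.

Call a step *exact* if $f$ decreases strictly along it, it ends at a strict local minimizer on the search ray, and $f_{k+1}-f_k=g_k^Ts_k$. Such a step has $g_{k+1}^Td_k=0$. It satisfies (1.4), and the strong Wolfe conditions, for all $\delta$ and $\sigma$.

Consider a polygon $x_1,x_2,\dots$ with edges $s_k$. For $k\ge2$, let $\psi_k$ be the angle between $s_{k-1}$ and $s_k$. Let $\tau_k$ be the angle between the projections of $s_{k-1}$ and $s_{k+1}$ onto $s_k^\perp$. A planar polygon that turns alternately left and right has $\tau_k=0$.

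**Lemma 4.1** Suppose that $0<\psi_k<\pi/2$ for $k\ge2$, and let $G_1>0$. There are vectors $g_k$, with $\|g_1\|=G_1$, $g_k^Ts_k=-G_k\|s_k\|\sin\psi_k$ and $g_{k+1}^Ts_k=0$, for which the MPRP direction $d_k$ is a positive multiple of $s_k$. Here $\psi_1=\pi/2$. The numbers $P_k=G_k\tan\psi_k$ satisfy

$$P_2=\frac{G_1}\rho,\qquad\frac{P_{k+1}}{P_k}=\frac{\cos\psi_k}{\rho\,(1+\cos^2\psi_k\cos\tau_k|\cos\tau_k|)}\quad(k\ge2).\tag{4.1}$$

**Proof** Put $u_k=s_k/\|s_k\|$ and $q_1=-u_1$. For $k\ge2$, define the unit vector $q_k\perp u_{k-1}$ by $u_k=\cos\psi_k\,u_{k-1}-\sin\psi_k\,q_k$. The numbers $c_k=q_k^Tq_{k+1}$ are then $c_1=0$ and $c_k=-\cos\psi_k\cos\tau_k$. Set

$$\phi_k=\rho(1-c_k|c_k|)>0,\qquad V_1=\frac1{G_1},\qquad V_{k+1}=\frac{\phi_kV_k}{\cos\psi_{k+1}},\qquad g_k=\frac{q_k}{V_k\sin\psi_k}.$$

The vectors $v_k=V_ku_k$ satisfy $v_1=-g_1/G_1^2$ and (2.1). Finally, $P_k=1/(V_k\cos\psi_k)$ and $P_{k+1}=1/(\phi_kV_k)$, which gives (4.1). ∎

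**Lemma 4.2** Take the first $N\le\infty$ vertices and gradients in Lemma 4.1. Put $f_1=0$ and $f_{k+1}=f_k+g_k^Ts_k$, and let $X(t)$ be the piecewise linear curve with $X(k)=x_k$. Suppose that $0<h\le1$ and

$$\|s_k\|\lesssim h,\qquad G_k\lesssim h^{r-1},\qquad|f_k|\lesssim1,\tag{4.2}$$

$$\|X(t)-X(t')\|\gtrsim h\min\{1,|t-t'|\},\qquad|f_j-f_k|\lesssim\|x_j-x_k\|^r.\tag{4.3}$$

Then these data are generated by MPRP, with exact steps, on a bounded function satisfying Assumption 2.3(i). If $\|x_k\|\lesssim1$, the function can also be made to satisfy (ii). The resulting $L,\Delta,D$ depend only on $n$, $r$ and the implied constants.

**Proof** Apply (W) to $\Phi(x_k)=f_k$. If the vertices are bounded, also prescribe $\Phi=1$ on $\{x:\|x\|\ge2+\sup\|x_k\|\}$. This bounds the level set. We now correct $\Phi$ near the polygon.

Let

$$Q_k(x)=f_k+g_k^T(x-x_k)+\eta_k\|x-x_k\|^2.$$

Take $0<\eta_k\le h^{r-2}$ so small that, on every edge $[x_k,x_{k+1}]$, both $Q_k$ and $Q_{k+1}$ decrease strictly and $Q_k\ge Q_{k+1}$. It suffices that $\eta_k,\eta_{k+1}<|g_k^Ts_k|/(2\|s_k\|^2)$.

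Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. On the neighborhood of radius $ch$ of the $k$th edge, put

$$\Psi=(1-\chi(t))Q_k+\chi(t)Q_{k+1},\qquad t=s_k^T(x-x_k)/\|s_k\|^2.$$

By (4.3), for a small constant $c\in(0,1)$ two such neighborhoods meet only near a common vertex $x_k$, where both formulas give $Q_k$. So $\Psi$ is well defined. It decreases strictly along each edge, and the end of the edge is a strict local minimizer on the corresponding ray.

Let $\chi_0$ be a smooth cutoff equal to $1$ near the polygon, supported within distance $ch/2$ of it, and with $i$th derivatives $O(h^{-i})$. Set

$$f=\Phi+\chi_0(\Psi-\Phi).$$

Near the $k$th edge, the $i$th derivatives of $\Psi-f_k$ and $\Phi-f_k$ are $O(h^{r-i})$ for $i\le2$ (almost everywhere if $i=r=2$). For $\nu>0$ their Hessians have $\nu$-Hölder constant $O(1)$. By the product rule, $\chi_0(\Psi-\Phi)$ has Hessian $O(h^\nu)$, with $\nu$-Hölder constant $O(1)$ at distances up to $ch/4$. At larger distances the Hölder bound follows from the bound $O(h^\nu)$. So $f$ has all the required properties. ∎

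Replacing $f(x)$ by $af(x/b)$, with $a,b>0$, multiplies the iterates by $b$ and the gradients by $a/b$, and preserves exact steps. Any prescribed $L,\Delta,D$ can therefore be met at the cost of a constant factor in $\epsilon$.

We shall use the function $J(\psi)=\log\dfrac{1+\cos^2\psi}{2\cos\psi}$ on $[0,\pi/2)$. It satisfies

$$J'(\psi)=\frac{\sin^3\psi}{\cos\psi\,(1+\cos^2\psi)},\qquad J(2\arctan a)=\log\frac{1+a^4}{1-a^4}.\tag{4.4}$$

Our first example shows that the condition $\rho\le1/2$ in Theorem 3.4(1) cannot be relaxed. Related planar examples for BFGS-type methods appear in [9].

**Theorem 4.3** If $\rho>1/2$, there is a bounded function on $\mathbb R^2$, with Lipschitz gradient and Lipschitz Hessian, on which MPRP with exact steps has $\inf_k\|g_k\|>0$. Hence $K(\epsilon)=\infty$ for every $\nu\in[0,1]$ and all small $\epsilon$.

**Proof** Let $s_k=(\cos\vartheta_k,(-1)^k\sin\vartheta_k)$ with $\vartheta_k=\frac12(2\rho)^{-k}$, and let $G_1=1$. Then $\psi_k=\vartheta_{k-1}+\vartheta_k$ and $\tau_k=0$, so $P_{k+1}/P_k=e^{-J(\psi_k)}/(2\rho)$. Since $\sum J(\psi_k)<\infty$, we get $P_k\asymp(2\rho)^{-k}$ and $G_k\asymp1$.

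The decreases $G_k\sin\psi_k$ are summable, and the first coordinate grows by at least $\cos\frac12$ per step. So Lemma 4.2 applies with $h=1$ and $r=3$. A bounded Lipschitz Hessian is $\nu$-Hölder for all $0<\nu\le1$. ∎

Our main lower bound is the following.

**Theorem 4.4** Let $0\le\nu\le1$. For all sufficiently small $\epsilon$,

$$K_D(\epsilon)\gtrsim B\quad\text{if }\rho\le\tfrac12,\qquad\qquad K_D(\epsilon)\gtrsim\epsilon^{-(3+\nu)/(1+\nu)}\quad\text{if }\rho>\tfrac12.$$

The examples use exact steps, and their dimension depends only on $\nu$.

**Proof** We construct $N$ vertices with $\|s_k\|\asymp h$, $\psi_k\asymp\lambda_k$ and $G_k\asymp h^{r-1}=\epsilon$, where:

- Case I ($\rho\le1/2$): $\lambda_k=(\theta+1/k)^{1/4}$ and $N=\lfloor\zeta^4B\rfloor-1$, with a small constant $\zeta\in(0,1)$ chosen below.
- Case II ($\rho>1/2$): $\lambda_k=\max\{(2\rho)^{-k},h\}$ and $N=\lfloor A/h\rfloor$.

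One extra vertex $x_{N+1}$ is used to define $g_N$. In both cases

$$h^r\sum_{k\le N}\lambda_k\lesssim1.\tag{4.5}$$

In Case I we also have $B\le h^{-4}$, so

$$h\le\zeta\lambda_k\qquad(k\le N+1).\tag{4.6}$$

All $o(\cdot)$ terms refer to $h\to0$ and are uniform in $k$.

*Step 1. A curve whose turns stay apart.* For $t\ge-1$, put

$$m(t)=h^{r-1}\Big(\theta+\frac h{2+t}\Big)^{1/4}\ \text{ in Case I},\qquad m(t)=h^r\ \text{ in Case II}.$$

Let $F(t)=\int_0^tm$ and $\omega(t)=m(t)^{1/r}\lesssim h^{1/2}$. The function $m$ varies by a bounded factor on each unit interval. On $[0,(N+1)h+1]$ we have $m\gtrsim h^r$ and $F\lesssim1$. Moreover,

$$h^r\sum_{j\le i<k}\lambda_i\lesssim F(kh)-F(jh)\qquad\text{if }(k-j)h\ge1.\tag{4.7}$$

Indeed, $h^r\lambda_i\asymp h\,m(ih)$ when $ih\ge1$, and the terms with $ih<1$ sum to $O(m(0))$.

Let $w$ be the convolution of $\Gamma\circ F$ with a smooth probability density supported in $[-\ell,\ell]$, where $0<\ell\le1/2$. By (A),

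$$\|w(t)-\Gamma(F(t))\|\le C\ell^{1/r}\omega(t),$$

with $C$ independent of $\ell$. If $|t-t'|\ge1$, then $|F(t)-F(t')|\gtrsim m(t)+m(t')$. Fixing a small constant $\ell$, we obtain for $t,t'\ge0$

$$\|w(t)-w(t')\|\gtrsim|F(t)-F(t')|^{1/r}\ \ (|t-t'|\ge1),\qquad\|w^{(i)}(t)\|\lesssim\omega(t)\ \ (i=1,2,3).\tag{4.8}$$

Put $z(t)=(\cos t,\sin t)$ and

$$\gamma(t)=(z(t),w(t),0)\in\mathbb R^2\times\mathbb R^{n_0}\times\mathbb R.$$

The polygon will zigzag about $\gamma$ with amplitudes $a_k\in(0,1)$. Write

$$b_k=\frac{a_k+a_{k+1}}2,\qquad G_1=h^{r-1},\qquad Z_k=\log\frac{P_k}{h^{r-1}\lambda_k}.$$

Then $Z_2=O(1)$. We shall keep $Z_k$ bounded by switching between low and high amplitudes.

*Step 2. The zigzag in Case I.* Put

$$x_k=\gamma(kh)-(-1)^k\tfrac12ha_k\,\gamma''(kh).$$

The amplitude is either *low*, $a_k=C_-\lambda_k$, or *high*, $a_k=\min\{C_+\lambda_k,a_*\}$. The constants $C_\pm>0$ and $a_*<1$ are chosen first, then $\zeta$, and then $h$ is taken small. Implied constants in this step do not depend on $\zeta$.

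Fix $k\ge2$, and let $z_j$ be the $\mathbb R^2$ component of $x_j$. For $|j-k|\le1$,

$$(z_{j+1}-z_j)/h=z'(kh)+(-1)^jb_jz''(kh)+O(h).$$

By (4.6), for small $\zeta$ this planar polygon turns alternately left and right. Its turning angle at $z_k$ is $\arctan b_{k-1}+\arctan b_k+O(h)$.

To account for the other coordinates, write $\omega=\omega(kh)$ and define a linear map $S$ by $Sz'(kh)=w'(kh)$ and $Sz''(kh)=w''(kh)$. Then $\|S\|\lesssim\omega$. The first two derivatives of $\tilde w=w-Sz$ vanish at $kh$, and its third derivative is $O(\omega)$ nearby. Hence, for $|j-k|\le2$,

$$x_j=\big(z_j,\ Sz_j+\tilde w(kh),\ 0\big)+O(\omega h^2\lambda_k).$$

The map $y\mapsto(y,Sy,0)$ preserves planarity and the alternation of turns, and changes angles by $O(\omega^2)=O(h)$. The projections that define $\tau_k$ have length $\asymp h\lambda_k$, so the remainder gives $\tau_k=O(\omega h)$. Also $\omega^r\le h^{r-1}\lambda_k\le\lambda_k^r$. Using (4.6), we conclude that

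$$\psi_k=\arctan b_{k-1}+\arctan b_k+O(\zeta\lambda_k),\qquad\tau_k=O(\zeta\lambda_k^2).$$

In particular, $\psi_k\asymp\lambda_k$ and $\cos\psi_k\gtrsim1$. By (4.1) and (4.4),

$$Z_{k+1}-Z_k=E_k-J(\arctan b_{k-1}+\arctan b_k)+O(\zeta\lambda_k^4),$$

where

$$E_k=\log\frac1{1-\theta}+\log\frac{\lambda_k}{\lambda_{k+1}}\asymp\theta+\frac1{k(1+\theta k)}\asymp\lambda_k^4.$$

By (4.4), we can choose $C_-$ so small that the $J$ term is at most $E_k/2$ when $a_{k-1},\dots,a_{k+2}$ are all low. We can choose $C_+$ so large, and $a_*$ so close to $1$, that it is at least $2E_k$ when they are all high. For small $\zeta$ we obtain the following property.

> **(P)** The increments $Z_{k+1}-Z_k$ are uniformly bounded. They are positive when $a_{k-1},\dots,a_{k+2}$ are all low, and negative when these are all high.

In Case I, set $k_0=2$ and take $a_1,a_2$ low.

*Step 3. The zigzag in Case II.* Let $e$ be the last coordinate vector, and put

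$$x_k=\gamma(kh)-(-1)^k\tfrac12ha_k\,e.$$

Let $k_0$ be the first index with $(2\rho)^{-k_0}\le h$. For $k\le k_0$ take $a_k=\frac12(2\rho)^{-k}$. Afterwards $a_k$ is either low, $C_-h$, or high, $C_+h$.

The unit vector $\xi=(z''(kh+h/2),0,0)$ is orthogonal to both $s_k$ and $e$. Taylor's formula gives

$$(s_{k\pm1}-s_k)/h=\pm h\xi-(-1)^k(b_k+b_{k\pm1})e+o(h).$$

The projection of $e$ onto $s_k^\perp$ is orthogonal to $\xi$ and has length $(1+b_k^2)^{-1/2}+o(1)$. Projecting the last display onto $s_k^\perp$, and using $b_j\le1/2$, we find

$$\psi_k\asymp\lambda_k,\qquad\cos\psi_k\gtrsim1,\qquad\tau_k=O(h/\lambda_k),\qquad\pi-\tau_k\gtrsim1.$$

By (4.1), the increments of $Z_k$ are bounded, and

$$\log(P_{k+1}/P_k)=-\log(2\rho)+O(\lambda_k^2+h^2/\lambda_k^2).$$

For $k<k_0$ the errors form two geometric series with bounded sums. So $Z_k=O(1)$ for $k\le k_0$.

If $k>k_0+1$ and the four amplitudes $a_{k-1},\dots,a_{k+2}$ all equal $Ch$, then

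$$\psi_k=o(1),\qquad\cos\tau_k=\frac{4C^2-1}{4C^2+1}+o(1).$$

The limiting value of $P_{k+1}/P_k$ tends to $\infty$ as $C\to0$, and to $1/(2\rho)<1$ as $C\to\infty$. Since $\lambda_k=h$ for $k\ge k_0$, suitable constants $C_\pm$ again give (P).

*Step 4. Choosing the amplitudes.* The number $Z_k$ depends only on $a_1,\dots,a_{k+1}$. In both cases, take $a_{k_0+1}$ low. For $k\ge k_0$, take $a_{k+2}$ high if $Z_k>0$ and low otherwise.

By (P), four consecutive positive values of $Z$ from index $k_0$ on are followed by a decrease. Four consecutive nonpositive values are followed by an increase. Since the increments are bounded, $Z_k=O(1)$ for all $k\le N$. Therefore

$$G_k\asymp h^{r-1},\qquad f_k-f_{k+1}\asymp h^r\lambda_k.\tag{4.9}$$

*Step 5. Interpolation.* The vertices are bounded because $F\lesssim1$. The edges have length $\asymp h$, so (4.2) follows from (4.5) and (4.9). It remains to check (4.3).

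Suppose first that $h|t-t'|\le1$. Every edge between $X(t)$ and $X(t')$ has component at least

$$h\big(\cos\tfrac12-\sin\tfrac12-o(1)\big)>h/3$$

along $(z'(h(t+t')/2),0,0)$. Hence $\|X(t)-X(t')\|\ge h|t-t'|/3$. For vertices in this range, (4.9) gives $|f_j-f_k|\lesssim|j-k|h^r\lesssim\|x_j-x_k\|^r$.

Suppose next that $h|t-t'|\ge1$. The $\mathbb R^{n_0}$ component of $X(t)$ is $w(ht)+O(h\,\omega(ht))$. So (4.8) gives

$$\|X(t)-X(t')\|^r\gtrsim|F(ht)-F(ht')|\gtrsim h^r.$$

Together with (4.7) and (4.9), this proves both parts of (4.3).

Lemma 4.2 now yields a run of $N$ iterates in $\mathbb R^{n_0+3}$ with $G_k\gtrsim\epsilon$. Rescaling the function, and changing $\epsilon$ by a constant factor, proves the theorem. ∎

Table 1 combines Theorems 3.4, 4.3 and 4.4. An entry $q$ means that the complexity is $\Theta(\epsilon^{-q})$. The middle column uses $A^{4/3}\ge\epsilon^{-2}$, which holds because $\nu\le1$.

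**Table 1.** Worst-case exponents of MPRP with the Wolfe line search

| | $\rho<1/2$ | $\rho=1/2$ | $\rho>1/2$ |
|---|---|---|---|
| $K$, $\nu=0$ | $2$ | $8/3$ | can fail to converge |
| $K_D$, $\nu=0$ | $2$ | $8/3$ | $3$ |
| $K$, $0<\nu\le1$ | at most $2$ | $\frac{4(2+\nu)}{3(1+\nu)}$ | can fail to converge |
| $K_D$, $0<\nu\le1$ | at most $2$ | $\frac{4(2+\nu)}{3(1+\nu)}$ | between $\frac{3+\nu}{1+\nu}$ and $3$ |

We do not claim that the three entries given as bounds are sharp. For $\nu=0$ the approach to the threshold is determined as well. For fixed $\kappa$ and small $\epsilon$, uniformly in $1/4\le\rho\le1/2$,

$$K(\epsilon)\asymp K_D(\epsilon)\asymp\epsilon^{-2}\min\big\{\epsilon^{-2/3},\,(1-2\rho)^{-1/4}\big\}.$$

Thus, for a globally Lipschitz gradient, the bounded level set in [1, Theorem 3.5] can be replaced by boundedness of $f$ from below exactly when $\mu_3\ge2\mu_1$. With no further smoothness assumed, the method matches the $O(\epsilon^{-2})$ bound of steepest descent exactly when $\mu_3>2\mu_1$. The choice $\mu_1=\mu_3=1$ tested in [1] has neither property.

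## References

[1] Y. Zhang, H. Zheng, C. Zhang. Global convergence of a modified PRP conjugate gradient method. *Procedia Engineering* 31 (2012). doi:10.1016/j.proeng.2012.01.1131.

[2] M. J. D. Powell. Nonconvex minimization calculations and the conjugate gradient method. *Lecture Notes in Mathematics* 1066, Springer, 1984, 122–141.

[3] M. Al-Baali. Descent property and global convergence of the Fletcher-Reeves method with inexact line search. *IMA J. Numer. Anal.* 5 (1985), 121–124.

[4] J. C. Gilbert, J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* 2 (1992), 21–42.

[5] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20 (2010), 2833–2852.

[6] R. Chan–Renous-Legoubin, C. W. Royer. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO J. Comput. Optim.* 10 (2022), 100044.

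[7] H. Mohammad, M. S. Muhammad, K. Mohammed, H. Choi. A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration. arXiv:2612.02940, 2026.

[8] S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

[9] R. Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[10] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1 (1935), 514–517.

[11] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111 (1983), 429–448.

[12] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
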